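# The Exact First-Order Gain of Regression Calibration via Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric calibration of a regression model degrades with the feature dimension $d$. One remedy used by Liu, Cai and Li (2023) is to calibrate on a Gaussian random projection of the features to $k$ dimensions. This paper determines how much individual calibration survives that step. Under a Poincaré inequality and a small-ball condition on the features, the projection explains $O(k/D)$ of the variance of any function bounded by one, where $D$ is an effective dimension. The bound holds for every $k$. It covers all log-concave laws, with $D$ proportional to the effective rank of the covariance. Throughout the range $k=o(D)$ we identify the leading term exactly: the projection detects the linear trend and the radial trend of the function, and nothing else. Consequently, in this range, a calibrator that uses the projected features is asymptotically no better than a constant, whatever its bandwidth or sample size. The proof exchanges the rows of the projection, one at a time, for observation time in a Gaussian noise channel.

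## 1 Introduction

A quantile prediction is most useful when its coverage is right at each feature value and not merely on average. Liu, Cai and Li (2023) pursue this goal by subtracting a trained regression model from the response and estimating the conditional quantiles of the error by local averaging. Their rate is $n^{-2/(d+2)}$, so on larger problems they first reduce the dimension, for example by a Gaussian random projection. Their Theorem 4 shows that the ideal predictor is then calibrated given the reduced feature. Their Theorem 5 places its pinball loss between those of the marginal and the fully conditional quantile.

We ask *where* between these two ends a random projection lands. Two familiar facts suggest opposite answers. By the Johnson–Lindenstrauss lemma, a few random coordinates preserve the distances that local averaging uses. By the Diaconis–Freedman phenomenon, a few random coordinates look Gaussian whatever the data. Neither fact settles the question, because the coverage can be an arbitrary bounded function of the features, the bandwidth can be arbitrarily small, and $k$ can be far larger than $\log d$. The contributions are as follows.

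First, we bound the variance that a $k$-dimensional projection retains from any bounded function by $O(k/D)$, for all $k$. We also compute its leading term when $k=o(D)$ (Theorems 1 and 2). The closest earlier results need rotational symmetry, concern special functions, or stop at $k$ logarithmic in $d$ (Appendix A). To our knowledge, even the qualitative statement for all $k=o(d)$ is new for the uniform law on the cube.

Second, we deduce that calibration on the projection is nearly marginal in coverage, in squared quantile error and in pinball loss (Theorem 3). No smoothness in the features is assumed for the error distribution or the regression model.

Finally, we find the projection dimension needed for every log-concave law, and we show that on the cube, keeping $k$ random coordinates retains at least as much variance to first order (Theorems 4 and 5). Examples show that neither of our two assumptions can be dropped.

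## 2 Problem Setup

Let $\hat f$ be a fixed regression model, $X\in\mathbb R^d$ the feature, and $U=Y-\hat f(X)$ the error. We assume that the conditional distribution functions $F(\cdot|x)$ of $U$ are continuous. Fix $\tau\in(0,1)$ and write $Q_\tau$ for the lower $\tau$-quantile.

Let $G$ be a $k\times d$ matrix of independent standard Gaussians, independent of $(X,U)$, and put $Z=GX$. Expectations include $G$. Translating or rescaling $X$ does not change the information in $(G,Z)$, so outside the examples we normalize
$$\mathbb EX=0,\qquad \mathbb E|X|^2=1 .$$
Here $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. For vectors, $\operatorname{Var}f=\mathbb E|f-\mathbb Ef|^2$ and $\operatorname{Cov}(f,h)=\mathbb E[(f-\mathbb Ef)\otimes h]$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Projected calibrator).** A projected calibrator is a real measurable function $\hat Q$ of $(G,Z)$ and of a dataset independent of $(G,X,U)$.

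This includes the method of Liu, Cai and Li with any kernel and any sample size. It also includes their population target $Q_\tau(U|G,Z)$.

**Definition 2 (Individual calibration error).** $\operatorname{ICE}(\hat Q)=\mathbb E\,|F(\hat Q|X)-\tau|$.

**Definition 3 (Retained variance).** For bounded measurable $g:\mathbb R^d\to\mathbb R^p$,
$$V_k(g)=\operatorname{Var}\big(\mathbb E[g(X)\mid G,Z]\big).$$

Let $q=Q_\tau(U)$ and $q_Z=Q_\tau(U|G,Z)$. Let $g_\tau(x)=F(q|x)-\tau$ be the coverage error of the marginal quantile. Its retained variance controls what is gained by moving from $q$ to $q_Z$. The pinball loss is $l_\tau(a,u)=(1-\tau)(a-u)_++\tau(u-a)_+$.

**Proposition 1.**

(a) *The probability that exactly one of $U\le q$ and $U\le q_Z$ holds is at most $\sqrt{V_k(g_\tau)}$.*

(b) *Suppose that for every $x$, $Q_\tau(U|X=x)\in[-M,M]$ and $F(\cdot|x)$ has a density between $\underline p>0$ and $\overline p$ on $[-M,M]$. Then*
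$$\frac{V_k(g_\tau)}{2\overline p}\le \mathbb E\,l_\tau(q,U)-\mathbb E\,l_\tau(q_Z,U)\le\frac{V_k(g_\tau)}{2\underline p}.$$

### 2.1 Motivating examples

Both feature distributions below have a covariance proportional to the identity.

**Example 1.** Let $X$ be a uniform element of $\{\pm e_1,\dots,\pm e_d\}$ plus independent $N(0,I/(100d))$ noise. A projection with $k=O(\log d)$ identifies the cluster with probability tending to one (Appendix B). Cluster-dependent uncertainty is therefore preserved.

**Example 2.** Let $X$ be uniform on $[0,1]^d$ and $U=(1+|2X_1-1|)N$, where $N$ is an independent standard Gaussian. One coordinate suffices for individual calibration. Yet Theorem 5 gives $V_k(g_\tau)=o(k/d)$ whenever $k=o(d)$.

## 3 Main Results

### 3.1 Generic law for the retained variance

**Assumption 1.** There are $D>0$ and $B\ge e$ such that:

(a) (Poincaré inequality). $\operatorname{Var}f(X)\le D^{-1}\mathbb E|\nabla f(X)|^2$ for every smooth $f$ with bounded gradient.

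(b) (Small balls). $\mathbb P(|X-X'|\le r)\le(Br)^D$ for all $r>0$, where $X'$ is an independent copy of $X$.

Part (a) excludes well-separated clusters, and part (b) excludes atoms and near-atoms. For the uniform law on the cube one can take $D=\pi^2d/12$ and $B=e$. This follows from the Poincaré constant $1/\pi^2$ of the cube and the bound $(\sqrt{2\pi e}\,r)^d$ on the volume of a ball of radius $r\sqrt d$.

**Proposition 2.** *If $X$ is log-concave with covariance $\Sigma$, Assumption 1 holds with $B=C$ and $D=c\,r(\Sigma)$, where $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.*

For a function $g$, let $v=\operatorname{Cov}(g(X),X)$ and $w=\operatorname{Cov}(g(X),|X|^2)$ be its linear and radial trends. Set
$$\Lambda(g)=|v|^2+\tfrac12|w|^2,\qquad P_g=v\,G^{\top}Z+\tfrac12w\,(|Z|^2-k).$$

**Theorem 1.** *Under Assumption 1, let $g:\mathbb R^d\to\mathbb R^p$ be measurable with $|g|\le1$.*

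(i) *There is a universal constant $C_0$ such that, for every $k\ge1$,*
$$V_k(g)\le\lambda_k:=C_0\,\frac{k\log B}{D}.$$

(ii) *For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, such that $k\log B\le\delta D$ implies*
$$|V_k(g)-k\Lambda(g)|\le\epsilon\frac kD,\qquad \mathbb E\big|\mathbb E[g|G,Z]-\mathbb Eg-P_g\big|^2\le\epsilon\frac kD .$$

Thus, however rough $g$ is, its nonparametric regression on $Z$ is to first order an explicit quadratic polynomial.

The difficulty is that $Z$ is observed without noise. Given $(G,Z)$, the feature lies on an affine subspace, and Assumption 1 does not pass to such conditional laws. We never apply the Poincaré inequality to them. Instead, we show that one more row of $G$ is worth at most about one unit of time in a Gaussian channel that observes $X$, $|X|^2$ and $X\otimes X$. After every row has been exchanged in this way, only the original law of $X$ is involved. The details are in Appendix E.

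The matching lower bound is non-asymptotic.

**Theorem 2.** *Under Assumption 1(a), every bounded measurable $g$ satisfies $\Lambda(g)\le2\operatorname{Var}(g)/D$ and, for all $k\ge1$,*
$$V_k(g)\ge\frac{k\Lambda(g)}{1+12k/D}.$$

### 3.2 Regression calibration

**Theorem 3.** *Under Assumption 1, the following hold for every $k$ and every projected calibrator $\hat Q$.*

(a) *The predictions $\hat f(X)+q_Z$ and $\hat f(X)+q$ disagree on whether $Y$ is covered with probability at most $\sqrt{\lambda_k}$.*

(b) $\operatorname{ICE}(\hat Q)\ge\inf_{a\in\mathbb R}\operatorname{ICE}(a)-C\sqrt{\lambda_k}\,\log(2+1/\lambda_k)$.

(c) *If $|Q_\tau(U|X)|\le M$, then $\mathbb E|\hat Q-Q_\tau(U|X)|^2\ge\operatorname{Var}Q_\tau(U|X)-M^2\lambda_k$.*

(d) *Under the conditions of Proposition 1(b), $\mathbb E\,l_\tau(\hat Q,U)\ge\mathbb E\,l_\tau(q,U)-\lambda_k/(2\underline p)$.*

Part (c) concerns the loss in Theorem 1 of Liu, Cai and Li. For fixed $B$ and $M$, improving on the best constant by a fixed amount requires $k$ of order $D$. On the cube, the nonparametric problem that remains then has dimension of order $d$. The theorem restricts only the calibration step, and $\hat f$ may use all the features.

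### 3.3 Implications for dimension reduction

For log-concave features, the most favorable function is understood up to constants in every dimension.

**Theorem 4.** *If $X$ is log-concave with covariance $\Sigma$, then for all $k\ge1$,*
$$c\min\{1,k/r(\Sigma)\}\le\sup_{|g|\le1}V_k(g)\le C\min\{1,k/r(\Sigma)\}.$$

This has a geometric reading. Let $A$ be any measurable subset of an isotropic convex body $K\subset\mathbb R^d$. Cut $K$ by a uniformly oriented affine subspace of codimension $k$ through a uniform point of $K$. Then the fraction of the section occupied by $A$ estimates $\operatorname{vol}A/\operatorname{vol}K$ with mean squared error at most $Ck/d$.

On the cube the leading constant is explicit. For real $g$, let $V_{\rm lin}$ and $V_{\rm rad}$ be the variances explained by linear regression of $g(X)$ on $X$ and on $\sum_i(X_i-\frac12)^2$, respectively.

**Theorem 5.** *Let $X$ be uniform on $[0,1]^d$. As $k/d\to0$, uniformly over real $g$ with $|g|\le1$,*
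$$V_k(g)=\frac kd\Big(V_{\rm lin}+\frac25V_{\rm rad}+o(1)\Big).$$
*Conditioning on $k$ uniformly chosen coordinates instead retains expected variance at least $\frac kd(V_{\rm lin}+V_{\rm rad})$.*

In Example 2, $V_{\rm lin}=0$ by symmetry, and $V_{\rm rad}=O(1/d)$ because $g_\tau$ depends on one coordinate.

## 4 Conclusion

Under Assumption 1, a random projection with $k\ll D$ lands next to the marginal end of the calibration scale. A substantial gain from a small projection therefore points to clustering, near-discreteness or a small effective dimension of the features. The constants here are not optimized, and we make no numerical claim about particular datasets. Two questions remain open: (i) the exact retained variance when $k$ is proportional to $D$; (ii) the gain from choosing the best of many random projections using the errors.

## Appendix A. Related Literature

### A.1 Gaussian approximation of projections

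Sudakov (1978) and Diaconis and Freedman (1984) showed that typical low-dimensional projections are nearly Gaussian. Meckes (2012) and Reeves (2017) give quantitative versions under moment conditions. Applied to the law of $X$ conditioned on an event, these indicate that a smoothed projection says little about the event. They stop at $k$ at most logarithmic in $d$, and Example 1 shows why covariance conditions cannot go further.

Klartag (2007) reaches $k\le d^c$ for log-concave laws, but conditioning on an arbitrary event destroys log-concavity. Hall and Li (1993) and Steinberger and Leeb (2018) study the first two conditional moments of $X$ given a projection, the latter for $k=o(\log d)$. Theorem 1 treats arbitrary bounded functions up to $k=o(D)$ and identifies the leading term.

### A.2 Rotationally symmetric features

For standard Gaussian $X$, the bound $V_k(g)\le(k/d)\operatorname{Var}g$ is classical and follows from the Hermite expansion. Sao (2026) gives exact results for distances in Gaussian models. Klartag and Regev (2011) prove a sampling theorem, with strong tails, for subsets of the sphere and random central sections of proportional dimension. They also reveal one hyperplane at a time, using spherical harmonics and the fact that each section is again a sphere. In conformal prediction, Pournaderi (2026) notes that a random sketch keeps on average a $k/d$ share of a fixed direction.

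### A.3 Sources of the techniques

Analyzing one new measurement under the current posterior follows Reeves and Pfister (2019), and the two-copy Gaussian integral appears in Reeves (2017). Trading measurements for a Gaussian channel is the idea of the interpolation method; see Barbier and Macris (2019). Those applications compute per-coordinate quantities for priors with independent entries. Here the prior is general, the target is a single arbitrary function, and each exchange must be accurate to $o(1/D)$. Lemma 5(a) is known (Chen et al., 2022; see also Li and Zadik, 2026), and we include its short proof because we reuse it.

## Appendix B. Failure without Assumption 1

**Part (a) cannot be replaced by a covariance bound.** In Example 1 the covariance is proportional to $I$, and part (b) holds with $D=d$ and a universal $B$. Take $k=\lceil C\log d\rceil$. By a chi-square tail bound and a union bound, with probability $1-o(1)$ the projected centers are $\sqrt k/2$ apart and the projected noise has norm at most $\sqrt k/5$. The cluster is then recovered. Hence $V_k(g)\to1$ when $g$ is the sign of the nearest center. This is the regime studied by Dasgupta (2000).

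**Part (b) cannot be dropped.** Let $X_0$ be uniform on $[0,1]^d$, and let $m$ be the center of its cell in a grid of side at most $d^{-1/2}$. Let $R$ be independent and equal to $0$, to $1$, or to a uniform variable on $[0,1]$, each with probability $1/3$. Put $X=m+R(X_0-m)$. Since $|X_0-m|^2\le1/4$,
$$\begin{aligned}\operatorname{Var}f(X)&\le2\operatorname{Var}f(X_0)+2\mathbb E(f(X)-f(X_0))^2\\&\le\tfrac2{\pi^2}\mathbb E|\nabla f(X_0)|^2+\tfrac12\mathbb E\int_0^1|\nabla f(m+u(X_0-m))|^2du\le\tfrac32\mathbb E|\nabla f(X)|^2 .\end{aligned}$$
After normalization, part (a) therefore holds with $D$ of order $d$. But for $k=1$, almost surely $X$ is a center exactly when $Z$ is the projection of a center. The indicator of the centers retains its whole variance $2/9$.

## Appendix C. Some Basic Probability Results

**Lemma 1** (Gromov and Milman, 1983). *Under Assumption 1(a), every 1-Lipschitz $f$ satisfies $\mathbb P(|f(X)-\mathbb Ef(X)|\ge u)\le Ce^{-cu\sqrt D}$.*

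In particular all moments are finite, so Assumption 1(a) extends to polynomials by truncation. This gives $\operatorname{Cov}X\preceq I/D$ and $\operatorname{Var}|X|^2\le4/D$.

**Lemma 2.** *Let $W$ be a standard Brownian motion independent of $(X,O)$, where $O$ is any observation. Let $Y_t=t\psi(X)+W_t$.*

(a) (Fujisaki, Kallianpur and Kunita, 1972). *If $g$ and $\psi$ are bounded, then $t\mapsto\operatorname{Var}\mathbb E[g(X)|O,Y_t]$ has the continuous derivative $\mathbb E|\operatorname{Cov}(g,\psi\,|\,O,Y_t)|^2$.*

(b) (Guo, Shamai and Verdú, 2005). *If $\psi(x)=x$ and $\mathbb E|X|^2<\infty$, the mutual information is $I(X;Y_t)=\frac12\int_0^t\mathbb E|X-\mathbb E[X|Y_u]|^2du\le\frac t2\operatorname{Var}X$.*

**Lemma 3.** (a) (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). *A log-concave law with covariance $\Sigma$ has Poincaré constant at most $C\|\Sigma\|_{\rm op}$.*

(b) (Klartag and Lehec, 2025). *A log-concave density on $\mathbb R^m$ with identity covariance is bounded by $C^m$.*

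Lemma 3 is used only for Proposition 2 and Theorem 4.

**Lemma 4.** *Let $(N_1,N_2)$ be a nondegenerate centered Gaussian pair with density $n$ and covariance $H$. Put $\sigma^2=\operatorname{Var}(N_1-N_2)$ and $\omega^2=\det H/\sigma^2$. Then $\omega^2\le\operatorname{Var}N_1$ and*
$$n(u,u)=(2\pi)^{-1/2}\sigma^{-1}\gamma_{\omega^2}(u),$$
*where $\gamma_{\omega^2}$ is the $N(0,\omega^2)$ density.*

This follows by conditioning $N_1$ on $N_1-N_2=0$.

## Appendix D. Proofs in Section 2

*Proof of Proposition 1.* The mixture $F(\cdot|G,Z)$ is continuous, so $F(q_Z|G,Z)=\tau$. Put $\varphi=F(q|G,Z)-\tau=\mathbb E[g_\tau|G,Z]$, which has mean zero. The conditional probability in (a) is $|\varphi|$, and $\mathbb E\varphi^2=V_k(g_\tau)$. This proves (a).

In (b), both $q$ and $q_Z$ lie in $[-M,M]$, where the mixture has density between $\underline p$ and $\overline p$. The conditional loss difference is $\int_{q_Z}^q(F(u|G,Z)-\tau)\,du$. The substitution $y=F(u|G,Z)-\tau$ places it between $\varphi^2/(2\overline p)$ and $\varphi^2/(2\underline p)$. ∎

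## Appendix E. Proofs in Section 3.1

Write $\mu$ for the law of $X$ and $\theta_1,\dots,\theta_k$ for the rows of $G$.

*Proof of Proposition 2.* Part (a) of the assumption is Lemma 3(a). For part (b), let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the nonzero eigenvalues of $\Sigma$, followed by a zero. Write the coordinates of $X-X'$ in the eigenbasis as $\sqrt2\sigma_iN_i$. Then $N$ is log-concave with identity covariance, and summation by parts gives
$$|X-X'|^2=2\sum_m\pi_m\frac{N_1^2+\dots+N_m^2}{m},\qquad\pi_m=m(\sigma_m^2-\sigma_{m+1}^2)\ge0 .$$
The $\pi_m$ sum to one, and those with $m<r(\Sigma)/2$ sum to at most $1/2$. So $|X-X'|\le u$ forces $N_1^2+\dots+N_m^2\le u^2m$ for some $m\ge r(\Sigma)/2$. By Lemma 3(b), each such event has probability at most $(Cu)^m$. When $2Cu\le1$, the sum over $m$ is at most $(2Cu)^{r(\Sigma)/2}$. Part (b) follows for every $D\le r(\Sigma)/2$. ∎

*Proof of Theorem 2.* We prove
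$$\mathbb EP_g=0,\quad\mathbb E\langle g,P_g\rangle=k\Lambda,\quad\mathbb E|P_g|^2\le k\Lambda(1+12k/D),\quad\Lambda\le2\operatorname{Var}(g)/D.\tag{1}$$
These relations add over coordinates, so let $g$ be real. Then $P_g=\sum_i\ell_i$ with $\ell_i=Z_i\,v\cdot\theta_i+w(Z_i^2-1)/2$. Given $X$, the $\ell_i$ are i.i.d. with mean $\bar\ell=v\cdot X+w(|X|^2-1)/2$. We have $\mathbb E\bar\ell=0$, $\mathbb E[g\bar\ell]=\Lambda$, and
$$\mathbb E\bar\ell^2\le D^{-1}\mathbb E|v+wX|^2\le2\Lambda/D .$$
Cauchy–Schwarz now gives the last relation in (1). Computing Gaussian moments,
$$\begin{aligned}\mathbb E\ell_1^2&=|v|^2+2\operatorname{Var}(v\cdot X)+3w\operatorname{Cov}(|X|^2,v\cdot X)+\tfrac14w^2\big(2+3\operatorname{Var}|X|^2\big)\\&\le\Lambda+(2|v|^2+6|v||w|+3w^2)/D\le\Lambda(1+12/D).\end{aligned}$$
Since $\mathbb EP_g^2=k\mathbb E\ell_1^2+k(k-1)\mathbb E\bar\ell^2$, this proves (1). Finally, $P_g$ is a centered function of $(G,Z)$, so $(k\Lambda)^2\le V_k(g)\,\mathbb E|P_g|^2$. ∎

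The upper bound takes four steps:

1. Expand the variance retained by a Gaussian channel to first order.
2. Show that, after a small set is discarded, two posterior draws are almost always nearly orthogonal.
3. Bound the gain from one row under such a posterior.
4. Exchange all the rows for channel time.

### Step 1: The Gaussian channel

**Lemma 5.** *Suppose Assumption 1(a) holds and $\psi$ is smooth and $L$-Lipschitz. Let $O,Y_t$ be as in Lemma 2, and put $\zeta_t=L^2t/D$.*

(a) *For square-integrable $f$, $\operatorname{Var}\mathbb E[f(X)|Y_t]\le\zeta_t\operatorname{Var}f(X)$.*

*Suppose also that $\psi$ is bounded and $|g|\le2$, and put $\Lambda_\psi=|\operatorname{Cov}(g,\psi)|^2$.*

(b) *If $\zeta_t\le1$, then $\operatorname{Var}\mathbb E[g|Y_t]\le t\Lambda_\psi+C\zeta_t^{4/3}$.*

(c) *For $\varepsilon\in(0,1)$, $\operatorname{Var}\mathbb E[g|O,Y_t]\ge(1-\varepsilon)\operatorname{Var}\mathbb E[g|O]+t\Lambda_\psi-8\zeta_t^2/\varepsilon$.*

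*Proof.* (a) For bounded $\varphi$, let $\mathcal T\varphi(x)=\mathbb E\varphi(t\psi(x)+W_t)$. Its Jacobian is $\beta(x)\nabla\psi(x)$, where $\beta(x)=\mathbb E[\varphi(Y_t)W_t^\top|X=x]$. Bessel's inequality gives $|\beta(x)|^2\le t\,\mathbb E[|\varphi(Y_t)|^2|X=x]$. The Poincaré inequality, applied to each coordinate, yields
$$\operatorname{Var}\mathcal T\varphi(X)\le\zeta_t\,\mathbb E|\varphi(Y_t)|^2.\tag{2}$$
For bounded centered $f$ and $\varphi=\mathbb E[f|Y_t]$, we have $\mathbb E|\varphi|^2=\mathbb E\langle f,\mathcal T\varphi\rangle$. Cauchy–Schwarz and (2) prove (a) for such $f$, and the general case follows by density.

(b) Put $\bar g=g-\mathbb Eg$, $\varphi(y)=\mathbb E[\bar g|Y_t=y]$ and $H(t)=\mathbb E|\varphi(Y_t)|^2$. By Bayes' formula, $\nabla\varphi(y)=\operatorname{Cov}(g,\psi|Y_t=y)$, so $\mathbb E|\nabla\varphi(Y_t)|^2=H'(t)$ by Lemma 2(a). Gaussian integration by parts gives $\beta=t\,\mathcal T\nabla\varphi$. Let $\bar\beta=\mathbb E\beta(X)$, so that $|\bar\beta|^2\le tH(t)$. The Poincaré inequality, followed by (2) for $\nabla\varphi$, gives
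$$\operatorname{Var}(\mathcal T\varphi-\bar\beta\psi)\le(L^2/D)\operatorname{Var}\beta\le\zeta_t^2\,tH'(t).$$
Hence $H(t)=\mathbb E\langle\bar g,\mathcal T\varphi\rangle\le\sqrt{\Lambda_\psi\,tH(t)}+2\zeta_t\sqrt{tH'(t)}$. By the arithmetic–geometric mean inequality, for all $t>0$,
$$H(t)\le t\Lambda_\psi+4\zeta_t\sqrt{tH'(t)}.\tag{3}$$
Also $\operatorname{Cov}\psi\preceq(L^2/D)I$, so $t\Lambda_\psi\le4\zeta_t$.

Put $u=\zeta_t^{1/3}\le1$. By (a), $H(2t)\le8\zeta_t$, so some $t'\in[t,(1+u)t]$ has $H'(t')\le8\zeta_t/(ut)$. Applying (3) at $t'$ gives
$$H(t)\le H(t')\le t\Lambda_\psi+4u\zeta_t+C\zeta_t^{3/2}u^{-1/2},$$
which is (b).

(c) Let $M_0=\mathbb E[\bar g|O]$, $M_t=\mathbb E[\bar g|O,Y_t]$ and $N=\operatorname{Cov}(g,\psi)(Y_t-\mathbb EY_t)$. The bounds on $\operatorname{Cov}\psi$ and $\Lambda_\psi$ give
$$\mathbb E\langle M_t,N\rangle=t\Lambda_\psi,\qquad|\mathbb E\langle M_0,N\rangle|\le2\zeta_t(\mathbb E|M_0|^2)^{1/2},\qquad\mathbb E|N|^2\le t\Lambda_\psi+4\zeta_t^2 .$$
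Insert these into
$$\mathbb E|M_t|^2-\mathbb E|M_0|^2=\mathbb E|M_t-M_0|^2\ge2\mathbb E\langle M_t-M_0,N\rangle-\mathbb E|N|^2,$$
and use $4\zeta_t(\mathbb E|M_0|^2)^{1/2}\le\varepsilon\mathbb E|M_0|^2+4\zeta_t^2/\varepsilon$. ∎

### Step 2: Posterior draws are nearly orthogonal

For the rest of Appendix E, fix $\varepsilon>0$ below a small universal constant, and put
$$\eta=\varepsilon^3,\qquad T=k/\varepsilon .$$
Assume $k\log B\le\delta D$, where $\delta$ is sufficiently small in terms of $\varepsilon$ alone. In particular $D\ge1/\delta$ is as large as needed in terms of $\varepsilon$. The constants $C$ do not depend on $\varepsilon$.

**Lemma 6.** *There are $\kappa=\kappa(\eta)>0$ and a Borel set $S\subset\{x:\big||x|-1\big|\le\eta\}$ such that $\mu(S^c)\le D^{-2}$ and*
$$\mu\big(S\cap\{x:u\cdot x>\eta^2/2\}\big)\le e^{-\kappa D}\quad\text{for every unit vector }u.$$

*Proof.* Put $b=\eta^2/2$ and $\kappa=b^4/64$. Choose unit vectors $u_1,u_2,\dots$ for as long as possible so that each half-space $\{u_i\cdot x>b\}$ has mass greater than $e^{-\kappa D}$ outside the earlier ones. The process stops after $N\le e^{\kappa D}$ steps. Let $S$ be the shell minus these half-spaces. The displayed property holds by construction. The complement of the shell has mass at most $Ce^{-c\eta\sqrt D}$ by Lemma 1.

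It remains to bound the mass of the half-spaces when $N\ge1$. Let $f(x)=\max_iu_i\cdot x$, let $J$ be the first maximizing index at $X$, and put $\varrho=\operatorname{Var}\mathbb E[X|J]$. Then $\mathbb Ef(X)\le\sqrt\varrho$. For $Y_t=tX+W_t$, Lemmas 2(b) and 5(a) give
$$\frac t2-\frac{t^2}{4D}\le I(X;Y_t)\le\log N+I(X;Y_t|J)\le\kappa D+\frac t2(1-\varrho).$$
Taking $t=2\sqrt\kappa D$ yields $\varrho\le2\sqrt\kappa=b^2/4$. So $\mathbb Ef\le b/2$, and Lemma 1 gives $\mu(f>b)\le Ce^{-cb\sqrt D}$. For large $D$ the two exceptional masses sum to at most $D^{-2}$. ∎

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\chi|\le C$, equal to one on $\{|x|\le2\}$ and to zero on $\{|x|\ge3\}$. From now on,
$$\psi(x)=\chi(x)\big(x,\ |x|^2/\sqrt2,\ \varepsilon^{-1}x\otimes x\big).$$
Both $\sup|\psi|$ and the Lipschitz constant $L$ are at most $C/\varepsilon$.

To ensure that densities exist, we add noise of level $s\in(0,\eta]$ to the projection. No bound below depends on $s$. With independent standard Gaussians $\xi_i$, define
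$$O_{j,t}=\big((\theta_i,\ \theta_i\cdot X+s\xi_i)_{i\le j},\ Y_t\big).$$
Call a pair $(x,x')$ *bad* if $|x\cdot x'|>\eta^2$, and *good* otherwise. Call a law $\nu$ on $S$ *regular* if
$$\mathcal B(\nu):=\iint\frac{\mathbf 1\{(x,x')\text{ bad}\}}{|x-x'|}\,d\nu(x)\,d\nu(x')\le D^{-20}.$$

**Lemma 7.** *Let $X$ have law $\mu_S=\mu(\cdot|S)$. For $0\le j<k$ and $0\le t\le T$, the posterior $\nu$ of $X$ given $O_{j,t}$ is regular with probability at least $1-2D^{-2}$.*

*Proof.* Let $\mathbb Q_0$ be the reference law under which the $\theta_i$ are standard Gaussian, the measurements are $N(0,4)$, and $Y_t=W_t$, all independently. Let $\mathcal L_x$ be the density of $O_{j,t}$ given $X=x$ with respect to $\mathbb Q_0$, and let $\mathcal L=\int\mathcal L_x\,d\mu_S$.

For $x,x'\in S$, the expectation $\mathbb E_{\mathbb Q_0}[\mathcal L_x\mathcal L_{x'}]$ factorizes over the rows and the channel. Apply Lemma 4 to $(\theta\cdot x+s\xi,\ \theta\cdot x'+s\xi')$, for which $\sigma\ge|x-x'|$ and $\omega^2\le2$. Each row contributes
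$$\int\frac{n(u,u)}{\gamma_4(u)}\,du=\frac{2}{\sigma\sqrt{1-\omega^2/4}}\le\frac3{|x-x'|}.$$
The channel contributes $e^{t\psi(x)\cdot\psi(x')}\le e^{Ck/\varepsilon^3}$.

The observation has law $\mathcal L\,d\mathbb Q_0$, so $\mathbb P(\mathcal L<D^{-2})\le D^{-2}$. Since $d\nu=(\mathcal L_x/\mathcal L)\,d\mu_S$ and $|x-x'|\le3$,
$$\mathbb E\big[\mathcal B(\nu)\mathbf 1\{\mathcal L\ge D^{-2}\}\big]\le D^2e^{Ck/\varepsilon^3}\iint_{\rm bad}\Big(\frac3{|x-x'|}\Big)^k d\mu_S\,d\mu_S .$$
We have $\mu_S\le2\mu$, so Lemma 6 gives the bad pairs mass at most $4e^{-\kappa D}$. Assumption 1(b) gives $\iint|x-x'|^{-2k}d\mu\,d\mu\le2B^{2k}$, since $4k\le D$. By Cauchy–Schwarz, the right side is at most
$$CD^2e^{Ck/\varepsilon^3}(3B)^ke^{-\kappa D/2}\le D^{-22}$$
for small $\delta$. Markov's inequality completes the proof. ∎

### Step 3: The gain from one row

**Lemma 8.** *Let $X\sim\nu$ with $\nu$ regular, let $|g|\le2$, and let $\theta,\xi$ be standard Gaussian and independent of each other and of $X$. Put $\mathcal E=|\operatorname{Cov}_\nu X|^2+\operatorname{Var}_\nu|X|^2$. Then*
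$$\Delta:=\operatorname{Var}\mathbb E[g(X)\mid\theta,\ \theta\cdot X+s\xi]\le(1+C\varepsilon)|\operatorname{Cov}_\nu(g,\psi)|^2+C\varepsilon\,\mathcal E+D^{-2}.$$

*Proof.* **Standardization.** Primes denote an independent draw from $\nu$. Bad pairs have mass at most $3D^{-20}$. So $m=\mathbb E_\nu X$ satisfies $|m|^2=\mathbb E[X\cdot X']\le4\eta^2$. Define
$$R^2=\mathbb E|X-m|^2+s^2,\quad y=\frac{X-m}R,\quad\alpha=\frac{|X-m|^2+s^2}{R^2}-1,\quad\rho=y\cdot y'.$$
Then $R=1+O(\eta)$, $\mathbb Ey=0$, $\mathbb E\alpha=0$ and $|\alpha|\le C\eta$. On good pairs, $|\rho|\le C\eta$. Since $|\operatorname{Cov}_\nu X|^2=R^4\mathbb E\rho^2$, we get $\mathcal E\le C\eta^2$.

The identity $R^2\alpha=|X|^2-\mathbb E|X|^2-2m\cdot(X-m)$ gives $\mathbb E\alpha^2\le C\operatorname{Var}_\nu|X|^2+C\eta^2|\operatorname{Cov}_\nu X|$. Therefore
$$(\mathbb E\alpha^2)^2\le C\eta^2\mathcal E.\tag{4}$$

Replace the measurement by the equivalent $u=\theta\cdot y+s\xi/R$, which is $N(0,1+\alpha)$ given $X$. Let $\mathbb Q$ be the law under which $\theta$ and $u$ are independent and standard Gaussian. Let $\mathcal L_x$ now be the $\mathbb Q$-density of $(\theta,u)$ given $X=x$. Put $\bar g=g-\mathbb E_\nu g$ and
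$$r=\int\mathcal L_x\,d\nu,\qquad h=\int\bar g(x)\mathcal L_x\,d\nu .$$
Then $\Delta=\mathbb E_{\mathbb Q}[|h|^2/r]$ and $|h|\le4r$. The event $\Omega=\{u^2\le30\log D\}$ fails with probability at most $2D^{-7}$, both under $\mathbb Q$ and under the true law.

**The two-copy kernel.** Apply Lemma 4 with variances $1+\alpha,\,1+\alpha'$ and covariance $\rho$. It gives
$$K(x,x'):=\mathbb E_{\mathbb Q}[\mathcal L_x\mathcal L_{x'}\mathbf 1_\Omega]=\sigma^{-1}\int_{u^2\le30\log D}e^{u^2/2}\gamma_{\omega^2}(u)\,du .$$
Always $K\le2D^{15}/|x-x'|$, so the integral of $K$ over bad pairs is $O(D^{-5})$. On good pairs, $\sigma^2=2+O(\eta)$ and $\omega^2=\frac12+O(\eta)$, so removing the truncation changes $K$ by $O(D^{-5})$. Since $\sigma^2(1-\omega^2)=(1-\rho)^2-\alpha\alpha'$, on good pairs
$$\begin{aligned}K&=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}+O(D^{-5})\\&=1+\rho+\tfrac12\alpha\alpha'+\rho^2+O\big(|\rho|^3+|\rho\alpha\alpha'|+(\alpha\alpha')^2+D^{-5}\big).\end{aligned}$$
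Cauchy–Schwarz gives $\mathbb E|\rho\alpha\alpha'|\le(\mathbb E\rho^2)^{1/2}\,\mathbb E\alpha^2$. Together with (4), this yields
$$\mathbb E\big|K-1-\rho-\tfrac12\alpha\alpha'-\rho^2\big|\le C(\eta\mathcal E+D^{-5}).\tag{5}$$

Let $A_1=\mathbb E[\bar g\,y^\top]$ and $A_2=\mathbb E[\bar g\alpha]$, and set
$$N_1=|A_1|^2+\tfrac12|A_2|^2,\qquad N_2=|\mathbb E[\bar g\otimes y\otimes y]|^2 .$$
Integrating $K$ against $\langle\bar g,\bar g'\rangle$ and against $1$, and using (5), gives
$$\mathbb E_{\mathbb Q}[|h|^2\mathbf 1_\Omega]\le N_1+N_2+C(\eta\mathcal E+D^{-5}),\tag{6}$$
$$\mathbb E_{\mathbb Q}[(r-1)^2\mathbf 1_\Omega]\le C(\mathcal E+D^{-5})\le C\eta^2.\tag{7}$$

**Dividing by $r$.** Let $\ell=uA_1\theta+\frac12(u^2-1)A_2$. Because $\mathbb E[u\theta|X]=y$ and $\mathbb E[u^2-1|X]=\alpha$,
$$\mathbb E_{\mathbb Q}\langle h,\ell\rangle=N_1=\mathbb E_{\mathbb Q}|\ell|^2 .$$
Gaussian moment bounds give $\mathbb E_{\mathbb Q}|\ell|^4\le CN_1^2$. Under the true law they give $\mathbb E|\ell|^2\le CN_1\le C$, so $\mathbb E_{\mathbb Q}[\langle h,\ell\rangle\mathbf 1_{\Omega^c}]=\mathbb E[\langle\bar g,\ell\rangle\mathbf 1_{\Omega^c}]=O(D^{-3})$. Expanding the square and using (6),
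$$\mathbb E_{\mathbb Q}|h\mathbf 1_\Omega-\ell|^2\le N_2+C(\eta\mathcal E+D^{-3}).\tag{8}$$

Now split $\mathbb E_{\mathbb Q}[|h|^2/r]$ over four events.

- The event $\Omega^c$ contributes $O(D^{-7})$, since $|h|\le4r$.
- The event $\Omega\cap\{r\ge1-\varepsilon\}$ contributes at most $(1-\varepsilon)^{-1}$ times the right side of (6).
- The event $\Omega\cap\{r<\varepsilon\}$ contributes at most $16\varepsilon$ times its $\mathbb Q$-probability. By (7), this is at most $C\varepsilon(\mathcal E+D^{-5})$.
- The event $\Omega\cap\{\varepsilon\le r<1-\varepsilon\}$ has $\mathbb Q$-probability at most $C\eta^2/\varepsilon^2$ by (7). Use $|h|^2\le2|\ell|^2+2|h-\ell|^2$, the fourth moment of $\ell$, and (8). The contribution is at most $C\eta\varepsilon^{-2}N_1+C\varepsilon^{-1}(N_2+\eta\mathcal E+D^{-3})$.

Since $\eta=\varepsilon^3$ and $D$ is large,
$$\Delta\le(1+C\varepsilon)N_1+C\varepsilon^{-1}N_2+C\varepsilon\mathcal E+D^{-2}.$$

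**Undoing the centering.** Let $v_\nu,w_\nu,H_\nu$ be the $\nu$-covariances of $g$ with $X$, $|X|^2$ and $X\otimes X$. Then $A_1=v_\nu/R$ and $A_2=(w_\nu-2v_\nu m)/R^2$. As $|m|\le2\eta$,
$$N_1\le(1+C\eta)\big(|v_\nu|^2+\tfrac12|w_\nu|^2\big),\qquad N_2\le C\big(|H_\nu|^2+\eta^2|v_\nu|^2\big).$$
The cutoff equals one on $S$, so $|\operatorname{Cov}_\nu(g,\psi)|^2=|v_\nu|^2+\frac12|w_\nu|^2+\varepsilon^{-2}|H_\nu|^2$. The lemma follows because $C\varepsilon^{-1}\le\varepsilon^{-2}$. ∎

### Step 4: Exchanging rows for time

*Proof of Theorem 1.* The error in Lemma 8 involves the posterior covariance of $X$, which we do not bound directly. We absorb it by enlarging the target to
$$\tilde g(x)=\big(g(x),\ \varepsilon^{1/4}\chi(x)x\big),\qquad|\tilde g|\le2 .$$
For any $\nu$ on $S$, we have $\varepsilon|\operatorname{Cov}_\nu X|^2\le\sqrt\varepsilon\,|\operatorname{Cov}_\nu(\tilde g,\psi)|^2$.

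Let $\Phi(j,t)=\operatorname{Var}\mathbb E[\tilde g|O_{j,t}]$ under the prior $\mu$, and let $\Phi_S$ be the same quantity under $\mu_S$. The next row is independent of $(X,O_{j,t})$. Hence $\Phi_S(j+1,t)-\Phi_S(j,t)$ is the expectation of $\Delta$, for the target $\tilde g$, over the posterior $\nu$.

Apply Lemma 8 when $\nu$ is regular. Otherwise use $\Delta\le4$ and Lemma 7. The law of total variance gives $\mathbb E\operatorname{Var}_\nu|X|^2\le\operatorname{Var}_{\mu_S}|X|^2\le8/D$. With Lemma 2(a), we obtain, for $j<k$ and $0\le t\le T$,
$$\Phi_S(j+1,t)\le\Phi_S(j,t)+a\,\partial_t\Phi_S(j,t)+b,\qquad a=1+C\sqrt\varepsilon,\quad b=C\varepsilon/D.\tag{9}$$

Set $\Phi=\Phi_S=0$ for $t<0$. Let $E$ be exponential with mean $a$. For $0\le t\le T$, (9) gives
$$\begin{aligned}\mathbb E\,\Phi_S(j+1,t-E)&\le b+\int_0^t(\Phi_S+a\,\partial_t\Phi_S)(j,t-u)\,\frac{e^{-u/a}}a\,du\\&=b+\Phi_S(j,t)-e^{-t/a}\Phi_S(j,0)\le b+\Phi_S(j,t).\end{aligned}$$
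The resulting inequality is trivial for $t<0$. Iterating it, with $\Gamma$ a sum of $k$ independent copies of $E$, yields
$$\mathbb E\,\Phi_S(k,T-\Gamma)\le\Phi_S(0,T)+kb.$$

To return to $\mu$, use the variational formula
$$\operatorname{Var}\mathbb E[\tilde g|O]=\sup_{|\varphi|\le4}\big\{2\mathbb E\langle\tilde g-\mathbb E\tilde g,\varphi(O)\rangle-\mathbb E|\varphi(O)|^2\big\}.\tag{10}$$
It shows that $|\Phi-\Phi_S|\le C\mu(S^c)\le CD^{-2}$. Thus
$$\mathbb E\,\Phi(k,T-\Gamma)\le\Phi(0,T)+C\varepsilon k/D.\tag{11}$$

Put $\tilde\Lambda=|\operatorname{Cov}_\mu(\tilde g,\psi)|^2$ and $\zeta=L^2T/D\le Ck/(\varepsilon^3D)$. For small $\delta$, we have $\zeta\le1$ and $\zeta^{4/3}/\varepsilon\le\varepsilon k/D$. Apply Lemma 5(b) to the right side of (11) and Lemma 5(c) to the left side:
$$(1-\varepsilon)\,\mathbb P(\Gamma\le T)\,\Phi(k,0)+\tilde\Lambda\,\mathbb E(T-\Gamma)_+\le T\tilde\Lambda+C\varepsilon k/D .$$
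Since $\mathbb E(T-\Gamma)_+\ge T-ak$ and $\mathbb P(\Gamma>T)\le a\varepsilon$,
$$\Phi(k,0)\le(1+C\sqrt\varepsilon)\,k\tilde\Lambda+C\varepsilon k/D.\tag{12}$$

It remains to evaluate $\tilde\Lambda$. For a symmetric matrix $A$, Assumption 1(a) gives
$$\operatorname{Var}(X^\top AX)\le4D^{-1}\mathbb E|AX|^2\le4|A|^2/D^2 .$$
By duality, $|\operatorname{Cov}(\tilde g,X\otimes X)|^2\le16/D^2$. By Lemma 1, removing the cutoff from $\psi$ changes $\tilde\Lambda$ by at most $C\varepsilon^{-2}e^{-c\sqrt D}$. Finally, (1) gives $\Lambda(\tilde g)\le\Lambda(g)+2\sqrt\varepsilon/D$ and $\Lambda(g)\le2/D$. So $\tilde\Lambda\le\Lambda(g)+3\sqrt\varepsilon/D$, and (12) becomes
$$\Phi(k,0)\le k\Lambda(g)+C\sqrt\varepsilon\,k/D .$$

This bound is uniform in $s$. In (10) it suffices to take continuous $\varphi$, and for each such $\varphi$ the expression is continuous as $s\downarrow0$. Therefore
$$V_k(g)\le V_k(\tilde g)\le k\Lambda(g)+C\sqrt\varepsilon\,k/D.\tag{13}$$

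Theorem 2 gives $V_k(g)\ge k\Lambda(g)-24(k/D)^2$. By (1),
$$\mathbb E\big|\mathbb E[g|G,Z]-\mathbb Eg-P_g\big|^2=V_k(g)-2k\Lambda(g)+\mathbb E|P_g|^2\le V_k(g)-k\Lambda(g)+24(k/D)^2 .$$
Given $\epsilon$, choose $\varepsilon$ with $C\sqrt\varepsilon\le\epsilon/2$ and then a sufficiently small $\delta\le\epsilon/48$. With (13), this proves (ii).

For (i), take $\epsilon=1$ in (ii). If $k\log B\le\delta D$, then $V_k(g)\le3k/D$. Otherwise $V_k(g)\le1\le k\log B/(\delta D)$. ∎

## Appendix F. Proofs in Sections 3.2 and 3.3

*Proof of Theorem 3.* Condition on the dataset, so that $\hat Q$ is a function of $(G,Z)$. Part (a) follows from Proposition 1(a) and Theorem 1(i). Part (d) follows from Proposition 1(b), since $q_Z$ minimizes the conditional pinball loss. For (c), the smallest possible squared error is $\operatorname{Var}Q_\tau(U|X)-M^2V_k(g)$ with $g(x)=Q_\tau(U|X=x)/M$.

For (b), fix an integer $J\ge1$. Let $a_i=Q_{i/2^J}(U)$ for $0<i<2^J$, with $a_0=-\infty$ and $a_{2^J}=\infty$. Put
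$$h_i(x)=|F(a_i|x)-\tau|,\qquad p_i(x)=F(a_{i+1}|x)-F(a_i|x).$$
If $a_i\le\hat Q<a_{i+1}$, then $|F(\hat Q|X)-\tau|\ge h_i(X)-p_i(X)$. Since $\mathbb Eh_i\ge\inf_a\operatorname{ICE}(a)$,
$$\operatorname{ICE}(\hat Q)\ge\inf_a\operatorname{ICE}(a)-\mathbb E\max_i\big|\mathbb E[h_i|G,Z]-\mathbb Eh_i\big|-\mathbb E\max_i\mathbb E[p_i|G,Z],$$
where the maxima are over $0\le i<2^J$.

The vector $(p_i)_i$ has norm at most one, and each entry has mean $2^{-J}$. By Theorem 1(i), the last expectation is at most $2^{-J}+\sqrt{\lambda_k}$.

For the middle term, $h_0$ is constant, and $h_i-h_0$ is a sum of increments over dyadic index intervals, with at most one from each of $J$ levels. Because $F(\cdot|x)$ is monotone, the increments at one level form a vector of $\ell_1$ norm, and hence Euclidean norm, at most one. Applying Theorem 1(i) at each level bounds the middle term by $J\sqrt{\lambda_k}$. Take $J=\lceil\log_2(2+1/\lambda_k)\rceil$. ∎

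*Proof of Theorem 4.* The upper bound follows from Theorem 1(i), Proposition 2 and $V_k\le1$. For the lower bound, let $u$ be a top unit eigenvector of $\Sigma$ and $g(x)=\operatorname{sign}(u\cdot x)$. The first two absolute moments of a centered log-concave variable are comparable, so
$$\Lambda(g)\ge(\mathbb E|u\cdot X|)^2\ge c/r(\Sigma).$$
Apply Theorem 2 with $D=c\,r(\Sigma)$. ∎

*Proof of Theorem 5.* The normalized feature $\bar X=\sqrt{12/d}\,(X-\frac12\mathbf 1)$ has $\operatorname{Cov}\bar X=I/d$ and $\operatorname{Var}|\bar X|^2=4/(5d)$. Hence $|v|^2=V_{\rm lin}/d$ and $w^2/2=2V_{\rm rad}/(5d)$, and Theorem 1(ii) gives the formula.

For the comparison, independence of the coordinates gives, for every index set $I$,
$$\operatorname{Var}\mathbb E[g|X_I]\ge\sum_{i\in I}\operatorname{Var}\mathbb E[g|X_i].$$
Averaged over sets of size $k$, the right side equals $k/d$ times the variance of the projection of $g$ onto additive functions. The centered linear and radial functions are additive and orthogonal to each other, so this variance is at least $V_{\rm lin}+V_{\rm rad}$. ∎
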